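\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hx}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Reduced-Rank Regression with Many Input Kernels:\\
the Noise Level Attainable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

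\begin{document}
\maketitle

\begin{abstract}
Reducing the rank of a vector-valued kernel ridge estimator replaces, in its learning bound, the trace of the noise covariance $E$ by the sum of a few leading eigenvalues. We determine how much of this gain survives when the input kernels or features must also be selected among many. For a target of fixed rank, the effective noise level is the operator norm of $E$ with unlimited computation, its Hilbert--Schmidt norm in polynomial time, and its trace when the features are searched through a scalar learner. Our main result is the polynomial-time estimator. Its oracle inequality holds for arbitrary bounded kernels, infinite dimensional outputs and input-dependent noise, with no condition on the design or on the signal strength. Its optimality rests on the bipartite planted clique conjecture, while the lower bound for scalar learners is unconditional. We deduce learning bounds for structured prediction.
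\end{abstract}

\section{Introduction}

Consider the regression problem $y=h^*(x)+\epsilon$, where $y$ lies in a Hilbert space and the noise has covariance $E$. Learning bounds for kernel ridge regression depend on the total noise $\Tr(E)$. \citet{brogat} showed that projecting the ridge estimator on the $p$ principal directions of its fitted values replaces this quantity by $S_p(E)$, the sum of the $p$ largest eigenvalues of $E$. If the signal occupies few output directions and the noise occupies many, the gain is large. It costs a single eigendecomposition.

In that result the input kernel is given. In practice one often has many candidate kernels or features, few of which matter. This is the case in sparse linear models, in additive models, in boosting, and in metabolite identification, where several kernels on mass spectra are combined \citep{brouard}. The two kinds of structure then interfere. The output subspace is needed to remove the noise that hides the relevant features, and the relevant features are needed to find the output subspace. Can output regularity still be exploited efficiently? We make three contributions.

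The first is a polynomial-time estimator whose learning bound depends on the noise through
\begin{equation}\label{eq:nu}
\nu_p(E)=S_p(E)+\Big(p\sum_{i>p}\mu_i(E)^2\Big)^{1/2},
\end{equation}
where $\mu_i(E)$ is the $i$-th largest eigenvalue. The dependence on the number of kernels is logarithmic. For noise spread evenly over $m\ge p$ directions, $\nu_p(E)$ is smaller than $\Tr(E)$ by a factor of order $\sqrt{m/p}$. To our knowledge, no earlier polynomial-time estimator was known to benefit from both selection and low rank without conditions on the design or on the signal strength.

The second contribution places this bound between two others. For fixed $p$, three computational models lead to three Schatten norms of $E$.
\begin{center}
\begin{tabular}{llll}
\toprule
Resources & Noise level & Example of excess risk & Statement\\
\midrule
Unlimited time & $\|E\|_\infty$ & $n^{-3/4}$ & Theorem \ref{th:stat} (upper bound)\\
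Polynomial time & $\|E\|_{\hs}$ & $n^{-5/8}$ & Theorems \ref{th:main}, \ref{th:hard} (both bounds)\\
Scalar learner & $\Tr(E)$ & $n^{-1/2}$ & Theorem \ref{th:oracle} (lower bound)\\
\bottomrule
\end{tabular}
\end{center}
The example is a rank-one target with coefficients of bounded $\ell_1$ norm, polynomially many features and $\sqrt n$ outputs. Factors $n^{o(1)}$ are omitted. The lower bound in the second row assumes the bipartite planted clique conjecture.

The third contribution is a structured predictor that learns its input kernel, has a learning bound governed by $\nu_p(E)$, and decodes in dimension $p$.

\paragraph{Outline.} Section \ref{sec:setting} gives the setting, the related works and the estimator. Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:sp} treats structured prediction. The theorems are proved in Appendix \ref{app}.

\section{Problem Setting and Proposed Estimator}\label{sec:setting}

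\paragraph{Vector-valued least-squares regression.} Let $\Y$ be a separable Hilbert space and $\rho$ a distribution on $\X\times\Y$. We observe $2n$ independent pairs $(x_i,y_i)$ drawn from $\rho$. The first $n$ are used for training and the others for validation. Define
\[
h^*(x)=\E[y\mid x],\quad \epsilon=y-h^*(x),\quad E=\E[\epsilon\otimes\epsilon],\quad M=\E[h^*(x)\otimes h^*(x)],
\]
where $(a\otimes b)v=\ip{b}{v}a$. We write $\|h\|_\rho^2=\E_x\|h(x)\|^2$ and $\|h\|_n^2=\frac1n\sum_{i\le n}\|h(x_i)\|^2$. The excess risk of $h$ is $\|h-h^*\|_\rho^2$.

\paragraph{Many input kernels.} We are given kernels $k_1,\dots,k_d$ on $\X$, with measurable feature maps $\phi_j$ into separable Hilbert spaces $\Hx_j$. Let $\phi=(\phi_1,\dots,\phi_d)$, with values in $\Hx=\bigoplus_j\Hx_j$. A Hilbert--Schmidt operator $H:\Hx\to\Y$ has blocks $H_j:\Hx_j\to\Y$ and defines the predictor $H\phi=\sum_jH_j\phi_j$. Its size is measured by
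\[
|H|_1=\sum_{j=1}^d\|H_j\|_{\hs}.
\]
This is the norm of multiple kernel learning, studied for vector outputs by \citet{kadri}. When the $\phi_j$ are scalar features, it is the multi-task group Lasso norm.

\paragraph{Related works.} Reduced-rank regression is classical \citep{izenman}, and \citet{luise} and \citet{brogat} analyse it for infinite dimensional outputs and one kernel. The group Lasso selects features but pays for the noise in every output direction \citep{lounici}. In our notation, its standard bounds have order $|H|_1\sqrt{\Tr(E)/n}$ in general and $s\Tr(E)/n$ for $s$-sparse targets with a well-conditioned design, up to logarithms.

For $m$ outputs with standard Gaussian noise, \citet{bunea} obtain the rate $p(s\log d+m)/n$ by selecting the support and the rank jointly. Their estimator requires an exhaustive search. The guarantees for the faster alternatives in that paper and in \citet{mamasun} require either the global solution of a nonconvex problem or a lower bound on the singular values of the signal, together with conditions on the design. In the related problem of matrix sensing, combining the $\ell_1$ and trace norms does no better in order than the better of the two \citep{oymak}. For an orthogonal design and white noise, a cost of $\sqrt m$ per feature is familiar from diagonal thresholding \citep{johnstone}. That method screens features one by one and does not apply to arbitrarily correlated ones.

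Our semidefinite program builds on the sparse PCA relaxation of \citet{daspremont} and its use for matrix factorization by \citet{bach}. Our hardness proof follows the reductions initiated by \citet{berthet}. The closest precedent is the one for sparse canonical correlation analysis \citep{gao}. We borrow the Gaussianization step of \citet{mawu} and the whitening step of \citet{brennan}.

\paragraph{Proposed least-squares estimator.} The estimator is built by successive corrections of decreasing size. For $b,r>0$, let $\D(p,b,r)$ be the set of operators $\Delta:\Hx\to\Y$ with $|\Delta|_1\le b$ for which there are finite-rank operators $V$ on $\Y$ and $A=(A_{jl})$ on $\Hx$ such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
\begin{pmatrix}V&\Delta\\ \Delta^*&A\end{pmatrix}\succeq0,\qquad \Tr(V)\le2,\\
\sum_{j,l}\|A_{jl}\|_{\hs}\le\sqrt{2p}\,b^2,\qquad
\frac1n\sum_{i=1}^n\ip{\phi(x_i)}{A\phi(x_i)}\le2pr .
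\end{gathered}
\end{equation}
This set is convex. One can read $\ip{\phi(x)}{A\phi(x')}$ as a learned input kernel, which includes cross terms between the given ones.

Let $p\in\{1,\dots,n\}$, $B\in\{\frac1n,\frac2n,\dots,n\}$ and $s\in\{1,\dots,n,\infty\}$. Start from $H^0=0$. For $0\le t<\lceil3\log_2n\rceil$, put $r_t=2^{-t}B^2$ and $b_t=\min(2B,16\sqrt{sr_t})$, and perform two steps.
\begin{enumerate}
\item \emph{Regression.} Compute a feasible $G^t$ that solves, up to an additive error $1/n$,
\begin{equation}\label{eq:step}
\min\Big\{\frac1n\sum_{i=1}^n\|G\phi(x_i)-y_i\|^2\ :\ |G|_1\le B,\ G-H^t\in\D(p,b_t,r_t)\Big\}.
\end{equation}
\item \emph{Rank reduction.} Set $H^{t+1}=\hat PG^t$, where $\hat P$ projects on the (at most $p$) leading principal directions of the uncentered fitted values $G^t\phi(x_i)$.
\end{enumerate}
The second step is the projection used by \citet{brogat}. We call all the operators $H^t$, for all $(p,B,s)$, the \emph{candidates}. We project their predictions on the unit ball of $\Y$. The estimator $\hat h$ is the resulting predictor with the smallest validation error.

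\begin{remark}[Computation]\label{rk:time}
Compress $G$, $V$ and $A$ to the span of the training outputs and, within each $\Hx_j$, to the span of the $\phi_j(x_i)$. If $H^t$ is supported on these spaces, compression preserves all constraints and does not increase the objective. By induction, \eqref{eq:step} is therefore a semidefinite program in a matrix of order at most $n(d+1)$, determined by the Gram matrices. Its feasible set is polynomially bounded. It also contains a ball of inverse polynomial radius: shrink $H^t$ slightly and take $V$ and $A$ to be small multiples of the identity. So $\hat h$ is computed in time polynomial in $n$ and $d$. Throughout, time counts operations on real numbers.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We give the assumptions, the learning bounds and the lower bounds, and then specialize to polynomial spectra. The letter $C$ denotes a universal constant whose value may change. We take $n\ge3$ and $2\le d\le\exp(n)$; a single kernel can be listed twice. We set $\Lambda=c_0\log^3(n)\log(d)$, where $c_0$ is the universal constant of Lemma \ref{lem:transfer}, chosen so that $\Lambda\ge1$.

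\subsection{Assumptions}

\begin{assumption}[boundedness]\label{as:1}
We have $\|y\|\le1$ almost surely, and $k_j(x,x)\le1$ for all $j$ and $x$.
\end{assumption}

This is the only assumption of the main bound. The noise may depend on $x$, the kernels may be arbitrarily correlated, and $h^*$ need not belong to the model. The next assumption serves only to obtain a faster rate. We write $|\Delta_J|_1=\sum_{j\in J}\|\Delta_j\|_{\hs}$.

\begin{assumption}[effective sparsity]\label{as:2}
Let $J=\{j:H_j\ne0\}$, and let $s\ge1$ be an integer. Every $\Delta$ with $|\Delta_{J^c}|_1\le3|\Delta_J|_1$ satisfies $|\Delta_J|_1\le\sqrt s\,\|\Delta\phi\|_\rho$.
\end{assumption}

This is the usual compatibility condition \citep{buhlmann}. For scalar features with $\E[\phi(x)\otimes\phi(x)]\succeq\kappa I$, it holds for any $s\ge|J|/\kappa$.

\subsection{Main Result}

\begin{theorem}[Learning bounds in polynomial time]\label{th:main}
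Under Assumption \ref{as:1}, for every $p\ge1$ and every $H$ of rank at most $p$,
\begin{equation}\label{eq:slow}
\E\|\hat h-h^*\|_\rho^2\le C\bigg(\|H\phi-h^*\|_\rho^2+|H|_1\sqrt{\frac{\nu_p(E)\log d}{n}}+\frac{p+\log n+\Lambda|H|_1^2}{n}\bigg).
\end{equation}
If $H$ also satisfies Assumption \ref{as:2} with $64s\Lambda\le n$, then
\begin{equation}\label{eq:fast}
\E\|\hat h-h^*\|_\rho^2\le C\bigg(\|H\phi-h^*\|_\rho^2+\frac{s\,\nu_p(E)\log d+p+\log n}{n}\bigg).
\end{equation}
\end{theorem}

The estimator knows none of $p$, $s$, $|H|_1$ and $E$. The Cauchy--Schwarz inequality and $p\mu_{p+1}(E)\le S_p(E)$ give
\[
S_p(E)\le\nu_p(E)\le\min\big(\tfrac32\Tr(E),\ \sqrt{2p}\,\|E\|_{\hs}\big).
\]
To compare with earlier work, rescale to $m$ outputs with white noise of unit variance. Up to logarithms, \eqref{eq:fast} then reads $(s\sqrt{pm}+pm)/n$, against $sm/n$ for the group Lasso.

\paragraph{Sketch of the proof.} Let $\xi=\frac1n\sum_i\epsilon_i\otimes\phi(x_i)$. The first constraint in \eqref{eq:sdp} gives
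\[
\ip{\Delta}{\xi}_{\hs}^2\le\frac{\Tr(V)}{n^2}\sum_{i,i'}\ip{\epsilon_i}{\epsilon_{i'}}\ip{\phi(x_i)}{A\phi(x_{i'})}.
\]
The terms $i=i'$ carry the total noise, but their sum is proportional to the squared radius $r$. The terms $i\ne i'$ involve inner products of independent noise vectors, whose root mean square is $\|E\|_{\hs}$. Only these terms are multiplied by the $\ell_1$ radius. A suitable choice of $V$ shows that $\D$ contains all small corrections of rank $2p$. The rank reduction keeps the error of rank at most $2p$, so $r$ can be halved until the diagonal terms contribute only $p/n$.

\medskip
The target itself need not have low rank. If $h^*=H\phi$ and $P$ projects on the $p$ leading eigenvectors of $M$, then $|PH|_1\le|H|_1$ and $\|PH\phi-h^*\|_\rho^2=\sum_{i>p}\mu_i(M)$. Applying \eqref{eq:slow} to $PH$ gives the following.

\begin{corollary}[Output regularity]\label{cor:reg}
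If Assumption \ref{as:1} holds and $h^*=H\phi$ with $|H|_1\le B$, then
\[
\E\|\hat h-h^*\|_\rho^2\le C\min_{p\ge1}\bigg(\sum_{i>p}\mu_i(M)+B\sqrt{\frac{\nu_p(E)\log d}{n}}+\frac{p+\log n+\Lambda B^2}{n}\bigg).
\]
\end{corollary}

With unlimited time, the full gain of the single-kernel case is available. Let $\tilde h$ be built like $\hat h$, using as candidates the exact least-squares solutions over the nonconvex sets $\{G:\rank G\le p,\ |G|_1\le B\}$.

\begin{theorem}[Learning bounds in unlimited time]\label{th:stat}
The estimator $\tilde h$ satisfies both statements of Theorem \ref{th:main}, with $\nu_p(E)$ replaced by $S_p(E)$ and $C$ replaced by $C\log^5(n)\log(d)$.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Fix exponents $a_1,a_2>0$ and $a_3\in\R$, and let $m=\lfloor n^{a_1}\rfloor$, $s=\lfloor n^{a_2}\rfloor$ and $B=n^{a_3}$. Take $\X=[-1,1]^d$, $\Y=\R^m$, and let $\phi_j(x)$ be the $j$-th coordinate of $x$. Let $\Pn$ be the set of distributions satisfying Assumption \ref{as:1} such that:
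\begin{itemize}
\item $h^*=H\phi$, where $\rank H\le1$, $|H|_1\le B$, and Assumption \ref{as:2} holds with $s$;
\item the noise is independent of $x$, and $E\preceq I_m/m$.
\end{itemize}
The trace, Hilbert--Schmidt and operator norms of $I_m/m$ are $1$, $m^{-1/2}$ and $m^{-1}$. The rate associated with a noise level $v$ is
\[
R(v)=\min\big(B\sqrt{v/n},\ sv/n\big).
\]
We call $v$ \emph{admissible} if $n^{-1+\delta}\le R(v)\le1/m$ for some $\delta>0$ and all large $n$. This asks that the rate be slower than parametric, and below the noise variance in one output direction.

Suppose that $m^{-1/2}$ is admissible and $d$ is polynomial in $n$. Up to logarithms, Theorem \ref{th:main} then gives excess risk $R(m^{-1/2})$ on $\Pn$, and Theorem \ref{th:stat} gives $R(m^{-1})+1/n$, which is polynomially smaller. We show that the first rate cannot be improved, under a standard hypothesis \citep[see][]{brennan}.

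\begin{conjecture}[bipartite planted clique]\label{conj}
Let $m$ and $d$ be polynomially related, $k'=o(\sqrt m)$ and $k=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, a uniform matrix in $\{0,1\}^{m\times d}$ from such a matrix in which a uniformly chosen $k'\times k$ submatrix has been set to one.
\end{conjecture}

As is usual in such reductions, tests may use real arithmetic and draw Gaussian variables. A polynomial-time estimator may return any predictor that can be evaluated in polynomial time.

\begin{theorem}[Optimality in polynomial time]\label{th:hard}
Assume Conjecture \ref{conj}. Let $m^{-1/2}$ be admissible, $d=n^3$ and $\eta>0$. No polynomial-time estimator $h$ satisfies
\[
\sup_{\rho\in\Pn}\E\|h-h^*\|_\rho^2=O\big(n^{-\eta}R(m^{-1/2})\big).
\]
\end{theorem}

In boosting, the features are too numerous to list and are found by a scalar learner. A \emph{scalar-learner procedure} sees the outputs and reaches the inputs through adaptive calls of two kinds. It can submit an index $j$ and receive the values $(\phi_j(x_i))_{i\le2n}$. It can also submit a unit vector $w\in\R^{2n}$ and receive the index and the values of a feature maximizing $|\sum_iw_i\phi_j(x_i)|$. Its other computations and its final predictor are unrestricted.

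With such calls, the Frank--Wolfe algorithm solves a scalar $\ell_1$-constrained least-squares problem in a number of steps that does not depend on $d$. The model therefore includes scalar boosting on principal, random or adaptively updated output directions.

\begin{theorem}[No gain from a scalar learner]\label{th:oracle}
Let $v=1$ be admissible, $c\ge1$ an integer and $d=n^{8c+16}$. For large $n$, every scalar-learner procedure $h$ making at most $n^c$ calls satisfies
\[
\sup_{\rho\in\Pn}\E\|h-h^*\|_\rho^2\ge\frac{R(1)}{C\log^4n}.
\]
\end{theorem}

The example of the introduction is $B=1$, $s=n$ and $m=\lfloor\sqrt n\rfloor$. Both levels $1$ and $m^{-1/2}$ are admissible there.

\begin{remark}[Dependence on the rank]
Theorem \ref{th:hard} uses targets of rank one, so it matches Theorem \ref{th:main} for fixed $p$, and more generally for $p=n^{o(1)}$. We do not know whether the factor $\sqrt p$ in the second term of \eqref{eq:nu} is necessary.
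\end{remark}

\subsection{Polynomial Eigenvalue Decay Rates}

Suppose that the nonzero eigenvalues of $E$ satisfy $\underline b\,i^{-e}\le\mu_i(E)\le\overline b\,i^{-e}$. If $e>1/2$ and $p\le\rank E$, then $S_p(E)\ge\underline b\,p^{1-e}$, and comparing the tail with an integral gives
\[
\nu_p(E)\le\Big(1+\frac{\overline b}{\underline b\sqrt{2e-1}}\Big)S_p(E).
\]
The entire gain is then available in polynomial time. This includes the range $e>1$ studied by \citet{brogat}. In that range, Corollary \ref{cor:reg} extends their dependence on $S_p(E)$ to many kernels, without their output source condition or their alignment condition between signal and noise.

Now let $E$ have rank $m$, trace one and eigenvalues proportional to $i^{-e}$, with $0\le e<1/2$. For $p\le m/2$, the level $S_p(E)$ has order $(p/m)^{1-e}$, while $\nu_p(E)$ has order $(p/m)^{1/2}$. Such an $E$ dominates a constant multiple of $I_m/m$. After rescaling the outputs by a constant, Theorem \ref{th:hard} therefore applies to noise covariances bounded by $E$.

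\paragraph{Take-home message.} Diffuse noise remains helpful when the input kernel must be learned. For polynomial spectra, an efficient estimator obtains all of the benefit as long as $e>1/2$. Below $1/2$, spreading the noise further still improves the statistical bound, but under Conjecture \ref{conj} it no longer improves the polynomial-time rate.

\section{Application to Structured Prediction}\label{sec:sp}

Let $\Z$ be a finite set of structured outputs and $\psi:\Z\to\Y$ the feature map of an output kernel, with $\|\psi(z)\|\le1$. The risk of $f:\X\to\Z$ is $\mathcal R(f)=\E\|\psi(f(x))-\psi(z)\|^2$, and $f^*$ denotes a minimizer. We train $\hat h$ on the outputs $y_i=\psi(z_i)$ and predict
\[
\hat f(x)\in\argmin_{z\in\Z}\|\hat h(x)-\psi(z)\|^2.
\]
The noise $\psi(z)-h^*(x)$ typically depends on $x$, which Theorem \ref{th:main} allows.

\begin{corollary}[Excess risk of the structured predictor]
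If $k_j(x,x)\le1$ for all $j$ and $x$, and $h^*=H\phi$ with $|H|_1\le B$, then for every $p$,
\[
\E\,\mathcal R(\hat f)-\mathcal R(f^*)\le C\sqrt B\Big(\frac{\nu_p(E)\log d}{n}\Big)^{1/4}+C\Big(\sum_{i>p}\mu_i(M)+\frac{p+\log n+\Lambda B^2}{n}\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
We use the comparison argument of \citet{ciliberto}. Up to a constant independent of $f$, the risk equals $\E\|\psi(f(x))-h^*(x)\|^2$. The definition of $\hat f$ then gives
\[
\mathcal R(\hat f)-\mathcal R(f^*)\le2\,\E_x\ip{\hat h(x)-h^*(x)}{\psi(\hat f(x))-\psi(f^*(x))}\le4\|\hat h-h^*\|_\rho .
\]
Apply Jensen's inequality and Corollary \ref{cor:reg}.
\end{proof}

Training uses only Gram matrices. The values of $\hat h$ lie in a subspace whose dimension is at most the selected rank $\hat p$. Once the $\psi(z)$ have been projected on it, decoding costs $O(\hat p|\Z|)$, as in the single-kernel method.

\section{Conclusion}

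Output regularity can be exploited in polynomial time together with the selection of input kernels, under boundedness alone. For fixed rank, the resulting noise level is the Hilbert--Schmidt norm of the noise covariance. Under the bipartite planted clique conjecture, no efficient estimator improves on it by a polynomial factor in the regimes of Section \ref{sec:lower}. The exact dependence on a growing rank remains open, as does the design of a solver for \eqref{eq:step} that is practical at large scale.

\appendix
\section{Proofs of the Learning Bounds}\label{app}

Appendix \ref{a:relax} studies the set $\D$, and Appendix \ref{a:pop} passes from empirical to population errors. Appendices \ref{a:main} and \ref{a:stat} prove the upper bounds, and Appendix \ref{a:lower} proves the lower bounds. The published results (F1)--(F7) that we use are stated in Appendix \ref{a:aux}.

\subsection{Notations and Definitions}

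Fix $p$. Let $\epsilon'$ be the projection of $\epsilon$ on the $p$ leading eigenvectors of $E$, and $\epsilon''=\epsilon-\epsilon'$. Both are centered given $x$ and have norm at most $2$. Let
\[
\xi=\frac1n\sum_{i=1}^n\epsilon_i\otimes\phi(x_i)=\xi'+\xi''
\]
be the corresponding decomposition. Inner products of operators are Hilbert--Schmidt ones, so $\ip{\Delta}{\xi}=\frac1n\sum_i\ip{\Delta\phi(x_i)}{\epsilon_i}$. The $\sigma_i$ and $\tilde\sigma_i$ are independent random signs.

For $w\in\Hx$, put $|w|_1=\sum_j\|w_j\|$ and $f_w=\ip{w}{\phi}$. The class $\mathcal F=\{f_w:|w|_1\le1\}$ is bounded by one. By (F2), its Rademacher average on any $N$ points satisfies
\begin{equation}\label{eq:rad}
\E\sup_{f\in\mathcal F}\Big|\frac1N\sum_i\sigma_if(x_i)\Big|=\E\max_j\Big\|\frac1N\sum_i\sigma_i\phi_j(x_i)\Big\|\le C\sqrt{\frac{\log d}{N}}.
\end{equation}
To pass from scalar to vector-valued functions, let $w$ be a centered Gaussian vector with covariance $\Delta^*\Delta$. For any bounded operator $T$,
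\begin{equation}\label{eq:gauss}
\E_wf_w(x)^2=\|\Delta\phi(x)\|^2,\qquad \E_w\|Tw\|^2=\|T\Delta^*\|_{\hs}^2,\qquad(\E_w|w|_1^2)^{1/2}\le|\Delta|_1,
\end{equation}
the last by Minkowski's inequality.

\subsection{The Semidefinite Relaxation}\label{a:relax}

\begin{lemma}[Low-rank corrections are feasible]\label{lem:feas}
If $\rank\Delta\le2p$, $|\Delta|_1\le b$ and $\|\Delta\phi\|_n^2\le r$, then $\Delta\in\D(p,b,r)$.
\end{lemma}

\begin{proof}
Assume $\Delta\ne0$. Let $\beta_j=\|\Delta_j\|_{\hs}$ and $\beta=\sum_j\beta_j$. Sums below run over the nonzero blocks. Let $\Pi$ be the projection on the range of $\Delta$, and define
\[
\Sigma=\frac1\beta\sum_j\frac{\Delta_j\Delta_j^*}{\beta_j},\qquad V=\Sigma+\frac{\Pi}{2p},\qquad A=\Delta^*V^{-1}\Delta,
\]
with inverses taken on the range of $\Delta$. The block operator in \eqref{eq:sdp} is positive because its Schur complement vanishes. Since $\Tr\Sigma=1$, we have $\Tr V\le2$. Since $V^{-1}\preceq2p\Pi$, the last constraint holds.

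For the remaining constraint, let $R_j=V^{-1/2}\Delta_j\Delta_j^*V^{-1/2}$, so that $\|A_{jl}\|_{\hs}^2=\Tr(R_jR_l)$. By Cauchy--Schwarz,
\[
\sum_{j,l}\|A_{jl}\|_{\hs}\le\Big(\sum_{j,l}\beta_j\beta_l\Big)^{1/2}\Big(\sum_{j,l}\frac{\Tr(R_jR_l)}{\beta_j\beta_l}\Big)^{1/2}=\beta^2\,\|V^{-1/2}\Sigma V^{-1/2}\|_{\hs}.
\]
This is at most $\sqrt{2p}\,b^2$, because $0\preceq V^{-1/2}\Sigma V^{-1/2}\preceq\Pi$.
\end{proof}

\begin{lemma}[Noise over the relaxation]\label{lem:noise}
There is a random variable $\zeta\ge0$ with $\E\zeta^2\le C\nu_p(E)\log(d)/n$ such that, for all $b,r>0$ and all $\Delta\in\D(p,b,r)$,
\[
|\ip{\Delta}{\xi}|\le b\zeta+4\sqrt{pr/n}.
\]
\end{lemma}

\begin{proof}
\emph{Decomposition.} First, $|\ip{\Delta}{\xi'}|\le b\max_j\|\xi'_j\|_{\hs}$. Next, multiply the block operator in \eqref{eq:sdp} by $(I,\ \lambda\xi'')$ on the left and by its adjoint on the right, and take the trace. For all real $\lambda$,
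\[
\Tr V+2\lambda\ip{\Delta}{\xi''}+\lambda^2\Tr(\xi''A\xi''^*)\ge0 .
\]
Hence $\ip{\Delta}{\xi''}^2\le2\Tr(\xi''A\xi''^*)$. Define
\[
Q_{jl}=\frac1{n^2}\sum_{i\ne i'}\ip{\epsilon''_i}{\epsilon''_{i'}}\,\phi_j(x_i)\otimes\phi_l(x_{i'}),\qquad Q=\max_{j,l}\|Q_{jl}\|_{\hs}.
\]
Separating the terms $i=i'$ gives
\[
\Tr(\xi''A\xi''^*)=\frac1{n^2}\sum_i\|\epsilon_i''\|^2\ip{\phi(x_i)}{A\phi(x_i)}+\sum_{j,l}\ip{A_{jl}}{Q_{jl}}\le\frac{8pr}{n}+\sqrt{2p}\,b^2Q .
\]
The claimed inequality thus holds with $\zeta=\max_j\|\xi'_j\|_{\hs}+(2\sqrt{2p}\,Q)^{1/2}$.

\emph{Bound on $\xi'$.} By symmetrization and (F2) in degree one,
\[
\E\max_j\|\xi_j'\|_{\hs}^2\le\frac{C\log d}{n^2}\sum_i\E\|\epsilon_i'\|^2=\frac{CS_p(E)\log d}{n}.
\]

\emph{Bound on $Q$.} Apply (F1) to the array $(Q_{jl})$, normed by the largest Hilbert--Schmidt norm of its entries. This replaces $(x_{i'},\epsilon''_{i'})$ by an independent copy $(\tilde x_{i'},\tilde\epsilon''_{i'})$. Each summand is centered in each of its two arguments, so we can symmetrize in both samples:
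\[
\E Q\le\frac C{n^2}\,\E\max_{j,l}\Big\|\sum_{i\ne i'}\sigma_i\tilde\sigma_{i'}\ip{\epsilon_i''}{\tilde\epsilon''_{i'}}\,\phi_j(x_i)\otimes\phi_l(\tilde x_{i'})\Big\|_{\hs}.
\]
Given the data, each of these $d^2$ sums is a Rademacher chaos of degree two, with second moment at most $\sum_{i\ne i'}\ip{\epsilon_i''}{\tilde\epsilon''_{i'}}^2$. Moreover $\E\ip{\epsilon''}{\tilde\epsilon''}^2=\sum_{i>p}\mu_i(E)^2$. By (F2) and Jensen's inequality,
\[
\E Q\le\frac{C\log d}{n}\Big(\sum_{i>p}\mu_i(E)^2\Big)^{1/2}.
\]
The two estimates give the bound on $\E\zeta^2$.
\end{proof}

\subsection{From Empirical to Population Errors}\label{a:pop}

\begin{lemma}\label{lem:transfer}
If $c_0$ is large enough, there is an event $\Omega$ of probability at least $1-1/n$ on which every Hilbert--Schmidt $\Delta$ satisfies
\[
\|\Delta\phi\|_\rho^2\le2\|\Delta\phi\|_n^2+\frac\Lambda n|\Delta|_1^2 .
\]
\end{lemma}

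\begin{proof}
By (F3), \eqref{eq:rad} and homogeneity, with this probability $\|f_w\|_\rho^2\le2\|f_w\|_n^2+\Lambda|w|_1^2/n$ for all $w\in\Hx$. Average over the Gaussian vector of \eqref{eq:gauss}.
\end{proof}

Fix the operator $H$ of Theorem \ref{th:main}. We call \eqref{eq:slow} the \emph{general case} and \eqref{eq:fast} the \emph{sparse case}. The excess risk of our estimators is at most $4$, so we may assume that each term in the parentheses of the relevant bound is at most one. Then $p\le n$, and $|H|_1\le n$ in the general case. In the sparse case, Assumption \ref{as:2} applied to $\Delta=H$ gives $|H|_1\le2\sqrt s\le n$. Let $B$ be the smallest grid value with $B\ge|H|_1$, so that $B\le|H|_1+1/n$.

\begin{lemma}\label{lem:cone}
In the sparse case, on $\Omega$, the conditions $|G|_1\le B$, $r\ge1/n$ and $\|(G-H)\phi\|_n^2\le r$ imply $|G-H|_1\le16\sqrt{sr}$.
\end{lemma}

\begin{proof}
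Let $\Delta=G-H$. The triangle inequality gives $|\Delta_{J^c}|_1\le|\Delta_J|_1+1/n$. If $|\Delta_J|_1<1/(2n)$, then $|\Delta|_1\le2/n$ and we are done. Otherwise Assumption \ref{as:2} applies. With Lemma \ref{lem:transfer} and $64s\Lambda\le n$, it yields
\[
|\Delta|_1\le4\sqrt s\,\|\Delta\phi\|_\rho\le4\sqrt{2sr}+\tfrac12|\Delta|_1 . \qedhere
\]
\end{proof}

\begin{lemma}[Validation]\label{lem:val}
Let $\bar r\ge1/n$ be a function of the training sample. Suppose that on $\Omega$ some candidate $G$ has $|G|_1\le B$ and $\|(G-H)\phi\|_n^2\le\bar r$. Then the validated predictor has expected excess risk at most
\[
C\Big(\|H\phi-h^*\|_\rho^2+\E\bar r+\frac{\log n}{n}+\frac{\Lambda B^2}{n}\Big).
\]
In the sparse case, the last term can be omitted.
\end{lemma}

\begin{proof}
On $\Omega$, Lemma \ref{lem:transfer} gives $\|(G-H)\phi\|_\rho^2\le2\bar r+4\Lambda B^2/n$. In the sparse case, Lemma \ref{lem:cone} gives instead the bound $2\bar r+256s\Lambda\bar r/n\le6\bar r$. Projection on the unit ball does not increase the distance to $h^*(x)$. The complement of $\Omega$ contributes at most $4/n$.

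For a predictor $h$ bounded by one, let $W=\|h(x)-y\|^2-\|h^*(x)-y\|^2$. Then $|W|\le4$, $\E W=\|h-h^*\|_\rho^2$ and $\E W^2\le16\E W$. There are $N\le n^C$ candidates. By Bernstein's inequality and a union bound, with probability $1-\delta$ all validation averages of $W$ are within $\frac12\E W+C\log(2N/\delta)/n$ of their means. The selected excess risk is then at most three times the smallest one, plus $C\log(2N/\delta)/n$. Integrate over $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{a:main}

Consider the run with parameters $(p,B,\infty)$ in the general case and $(p,B,s)$ in the sparse case. Put $Z=B\zeta$ in the first case and $Z=s\zeta^2$ in the second. Let
\[
a=\|H\phi-h^*\|_n,\qquad\bar r=c_1\big(a^2+p/n+Z\big),
\]
where $c_1>1$ is a large universal constant. Let $t^*$ be the first $t$ with $r_t<\bar r$. Since $B\le n$, we have $t^*\le\lceil3\log_2n\rceil$. Every iterate has rank at most $p$. It also satisfies $|H^t|_1\le B$, because a projection of the outputs does not increase the norm of any block.

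We show by induction that, on $\Omega$,
\begin{equation}\label{eq:ind}
\|(H^t-H)\phi\|_n^2\le r_t\qquad\text{for all }t\le t^*.
\end{equation}
For $t=0$ this follows from $\|H\phi(x)\|\le|H|_1\le B$. Assume it holds for some $t<t^*$.

\emph{Feasibility.} We have $|H-H^t|_1\le b_t$, by the triangle inequality and, in the sparse case, Lemma \ref{lem:cone}. Lemma \ref{lem:feas} gives $H-H^t\in\D(p,b_t,r_t)$. So $H$ is feasible in \eqref{eq:step}.

\emph{Regression.} Compare the objective values of $G^t$ and $H$. The operator $G^t-H$ is a difference of two elements of $\D(p,b_t,r_t)$, so Lemma \ref{lem:noise} gives
\[
\|G^t\phi-h^*\|_n^2\le a^2+2\ip{G^t-H}{\xi}+\frac1n\le a^2+4b_t\zeta+16\sqrt{\frac{pr_t}n}+\frac1n .
\]

\emph{Rank reduction.} The values of $H\phi$ lie in a subspace of dimension at most $p$. The optimality of $\hat P$ therefore gives $\|(H^{t+1}-G^t)\phi\|_n\le\|(H-G^t)\phi\|_n$. Hence
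\[
\|(H^{t+1}-H)\phi\|_n^2\le4\|(G^t-H)\phi\|_n^2\le16a^2+32b_t\zeta+128\sqrt{\frac{pr_t}n}+\frac8n .
\]
Here $b_t\zeta=2Z$ in the general case and $b_t\zeta\le16\sqrt{r_tZ}$ in the sparse case. Since $r_t\ge\bar r$, the right-hand side is at most $Cr_t/\sqrt{c_1}$. This is at most $r_{t+1}$ for $c_1$ large, which proves \eqref{eq:ind}.

\emph{Conclusion.} Apply Lemma \ref{lem:val} with $G=H^{t^*}$. We have $\E a^2=\|H\phi-h^*\|_\rho^2$, and Lemma \ref{lem:noise} bounds $\E Z$. Since $\log d\le n$, replacing $B$ by $|H|_1$ costs a constant factor and an additive $C/n$. \qed

\subsection{Proof of Theorem \ref{th:stat}}\label{a:stat}

The next lemma takes the place of Lemma \ref{lem:noise}. It is a chaining bound for a supremum of chaos, in the spirit of \citet{krahmer}. Let $L=\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:chain}
There is a random variable $\omega\ge0$ with $\E\omega^2\le C\log^5(n)\log(d)\,(\mu_{p+1}(E)+1/n)/n$ such that, for all $w\in\Hx$,
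\[
\|\xi''w\|\le\frac{8L}{\sqrt n}\|f_w\|_n+\omega|w|_1 .
\]
\end{lemma}

\begin{proof}
Condition on the inputs and identify $\mathcal F$ with a subset of $[-1,1]^n$. By homogeneity, the inequality holds with
\[
n\omega=\sup_{f\in\mathcal F}\Big(\Big\|\sum_if_i\epsilon_i''\Big\|-8L|f|_2\Big)_+ .
\]
Let $\tilde\epsilon_i''$ be conditionally independent copies, and $\eta_i=\epsilon_i''-\tilde\epsilon_i''$. By Jensen's inequality and symmetry, replacing $\epsilon''_i$ by $\sigma_i\eta_i$ can only increase $\E\omega^2$. We have $\|\eta_i\|\le4$. By (F6), $\Theta^2=\|\sum_i\eta_i\otimes\eta_i\|_\infty$ has unconditional mean at most $C(n\mu_{p+1}(E)+\log n)$.

By \eqref{eq:rad}, the fat-shattering dimension of $\mathcal F$ at margin $\gamma$ is at most $C\gamma^{-2}\log d$. For $1\le\ell\le L$, (F4) thus provides a $2^{-\ell}$-net in the sup norm with log-cardinality at most $C4^\ell\log(d)\log^2(n)$. Soft-threshold the coordinates of its elements at level $2^{-\ell}$. Each $f$ then has an approximation $\pi_\ell f$ in the thresholded net with $|(\pi_\ell f)_i|\le|f_i|$ for all $i$, and $|f-\pi_\ell f|_\infty\le2^{1-\ell}$. Put $\pi_0f=0$. The links $v=\pi_\ell f-\pi_{\ell-1}f$ satisfy $|v|_2\le2|f|_2$ and $|v|_\infty\le6\cdot2^{-\ell}$.

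For a fixed link, the map $\sigma\mapsto\|\sum_i\sigma_iv_i\eta_i\|$ is convex and $\Theta|v|_\infty$-Lipschitz, and its mean is at most $4|v|_2$. By (F5) and a union bound over the links of level $\ell$,
\[
\E_\sigma\max_v\Big(\Big\|\sum_i\sigma_iv_i\eta_i\Big\|-4|v|_2\Big)_+^2\le C\Theta^2\log(d)\log^2(n).
\]
The remainder $f-\pi_Lf$ contributes at most $8$ to the norm. Summing over the $L$ levels gives $n^2\E\omega^2\le C(1+\log(d)\log^4(n)\,\E\Theta^2)$.
\end{proof}

If $\rank\Delta\le2p$, then $\ip{\Delta}{\xi''}=\Tr(\xi''\Delta^*)\le\sqrt{2p}\,\|\xi''\Delta^*\|_{\hs}$. Lemma \ref{lem:chain} and \eqref{eq:gauss} give
\[
\ip{\Delta}{\xi}\le\bar\zeta\,|\Delta|_1+8L\sqrt{2p/n}\,\|\Delta\phi\|_n,\qquad\bar\zeta=\max_j\|\xi_j'\|_{\hs}+\sqrt{2p}\,\omega .
\]
Since $p\mu_{p+1}(E)\le S_p(E)$, we have $\E\bar\zeta^2\le C\log^5(n)\log(d)(S_p(E)+p/n)/n$.

Let $G$ be the candidate with parameters $(p,B)$. It exists by the compression of Remark \ref{rk:time} and compactness. With $\Delta=G-H$ and $a$ as above, comparing objective values gives $\|\Delta\phi\|_n^2\le4a^2+4\ip{\Delta}{\xi}$. In the general case, bound $|\Delta|_1$ by $2B$. In the sparse case, use Lemma \ref{lem:cone} with $r=\max(\|\Delta\phi\|_n^2,1/n)$. On $\Omega$ we obtain
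\[
\|\Delta\phi\|_n^2\le C\big(a^2+pL^2/n+\bar Z\big),
\]
with $\bar Z=B\bar\zeta$ and $\bar Z=s\bar\zeta^2$ respectively. Lemma \ref{lem:val} concludes the proof, since $B\sqrt p\le B^2+p$ and $sp/n\le p$. \qed

\subsection{Proofs of the Lower Bounds}\label{a:lower}

\paragraph{A family of distributions.} Let $v\in\{m^{-1/2},1\}$ be admissible, which implies $m\le n$, and let $d$ be polynomial in $n$. Put
\[
k=\Big\lfloor\frac{nR(v)}{3v\log^2n}\Big\rfloor,\qquad\text{and let }0\le\alpha\le\sqrt{vm/n}.
\]
Admissibility gives $k\to\infty$, $k\le n$ and $k\alpha^2\le1$. For a unit vector $u\in\R^m$ and a set $J$ of $k$ indices, consider the \emph{Gaussian model}
\begin{equation}\label{eq:model}
\bar y\sim N(0,I_m),\qquad\bar x=\alpha\ip{u}{\bar y}\mathbf 1_J+g,\qquad x=\frac{\bar x}{\log n},\qquad y=\frac{\bar y}{4\sqrt m},
\end{equation}
where $g\sim N(0,I_d)$ is independent of $\bar y$. Gaussian conditioning gives
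\[
\bar y=\frac{\alpha\ip{\mathbf 1_J}{\bar x}}{1+k\alpha^2}\,u+\bar\epsilon,
\]
where $\bar\epsilon$ is a centered Gaussian vector independent of $\bar x$, with covariance at most $I_m$. The first term has second moment $k\alpha^2/(1+k\alpha^2)$.

Define $\rho_{u,J}$ by keeping this equation and the scalings, conditioning $\bar x$ on the event $\max(|\bar x|_\infty,\alpha|\ip{\mathbf 1_J}{\bar x}|)\le\log n$, and conditioning $\bar\epsilon$ on $\|\bar\epsilon\|\le2\sqrt m$. Let $e_n=k\alpha^2/(40m)$.

\begin{lemma}\label{lem:family}
For large $n$, we have $\rho_{u,J}\in\Pn$ and $\|h^*\|_\rho^2\ge e_n$. Samples of size $3n$ from $\rho_{u,J}$ and from the Gaussian model are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
The coordinates of $\bar x$ and the variable $\alpha\ip{\mathbf 1_J}{\bar x}$ have variance at most $2$. The two conditioning events therefore fail with total probability at most $2(d+1)\exp(-\log^2(n)/4)+\exp(-m/2)$. This proves the last claim. By Cauchy--Schwarz, it also shows that conditioning changes the second moments of all linear forms in $\bar x$, or in $\bar\epsilon$, by a uniform factor $1+o(1)$.

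It follows that $E\preceq I_m/m$, that $\|h^*\|_\rho^2\ge e_n$, and that $\E[x\otimes x]\succeq I_d/(2\log^2n)$. Since $2k\log^2n\le s$, Assumption \ref{as:2} holds. The noise remains centered and independent of $x$, and $\|\bar y\|\le\log n+2\sqrt m\le4\sqrt m$. Finally, $|H|_1\le k\alpha\log(n)/\sqrt m\le k\log(n)\sqrt{v/n}\le B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We may assume $\eta<a_1$. Take $v=m^{-1/2}$ and $k'=\lfloor\sqrt m\,n^{-\eta/2}\rfloor$. Since $k\le n=o(\sqrt d)$, Conjecture \ref{conj} applies. Suppose that an estimator as in the statement exists. We use it to test a binary $m\times d$ matrix. Denote the planted rows and columns, if any, by $K$ and $J$.

\emph{Gaussian entries.} Let $\theta=1/\log n$ and let $\varphi$ be the standard normal density. Let $q_1$ be the density of $N(\theta,1)$ conditioned on $\{z:\theta z-\theta^2/2\le\log\frac32\}$. This event fails with probability smaller than any power of $1/n$. For large $n$ we have $q_1\le2\varphi$, so $q_0=2\varphi-q_1$ is a density. Replace each bit $b$ by a draw from $q_b$, using rejection sampling. A fair bit becomes $N(0,1)$. Up to total variation $o(1)$, the resulting matrix is
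\[
T=W\quad\text{in the uniform case},\qquad T=\theta\,\mathbf 1_K\mathbf 1_J^\top+W\quad\text{in the planted case},
\]
where $W$ has independent standard normal entries.

\emph{Regression sample.} Draw independent standard Gaussian matrices $\bar Y\in\R^{3n\times m}$ and $W'\in\R^{3n\times d}$. Since $m\le n$, we have $\|\bar Y\|_\infty\le3\sqrt n$ with probability $1-o(1)$. On this event set
\[
\bar X=\frac{\bar YT}{3\sqrt n}+\Big(I-\frac{\bar Y\bar Y^\top}{9n}\Big)^{1/2}W'.
\]
Given $\bar Y$, $K$ and $J$, the columns of $\bar X$ are independent Gaussian vectors with identity covariance. Their means are zero, except for the columns of $J$ in the planted case. Those have mean $\alpha\bar Yu$, with
\[
u=\frac{\mathbf 1_K}{\sqrt{k'}},\qquad\alpha^2=\frac{k'}{9n\log^2n}\le\frac{vm}{n}.
\]
So the rows of $(\bar X,\bar Y)$ form a sample from \eqref{eq:model}, up to total variation $o(1)$. By Lemma \ref{lem:family}, we may treat the rescaled rows as a sample from a member of $\Pn$. In the uniform case this member corresponds to $\alpha=0$, and $h^*=0$.

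\emph{The test.} Let $e_n$ be computed with the planted value of $\alpha$. It has order $n^{-\eta/2}R(v)/\log^4n$, so the assumed risk bound is $o(e_n)$. Train $h$ on the first $2n$ pairs. By Markov's inequality, in both cases,
\[
\frac1n\sum_{i>2n}\|h(x_i)-h^*(x_i)\|^2<\frac{e_n}{4}
\]
with probability $1-o(1)$. In the planted case, $\frac1n\sum_{i>2n}\|h^*(x_i)\|^2\ge e_n$ with probability $1-o(1)$. Indeed, in the Gaussian model this average is a multiple of a $\chi^2_n$ variable, with mean at least $\frac54e_n$. Comparing $\frac1n\sum_{i>2n}\|h(x_i)\|^2$ with $e_n/4$ therefore distinguishes the two cases in polynomial time. This contradicts Conjecture \ref{conj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Take $v=1$ and $\alpha^2=m/(n\log^2n)$, so that $e_n\ge R(1)/(C\log^4n)$. Draw $u$ and $J$ uniformly and independently. By Lemma \ref{lem:family}, we may generate the sample from the Gaussian model. Before rescaling, feature $j$ takes the values $g_j+\alpha\mathbf 1\{j\in J\}\bar Yu$, where $\bar Y\in\R^{2n\times m}$ and the $g_j\in\R^{2n}$ are standard Gaussian.

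\emph{A reference run.} Run the procedure with the same outputs and internal randomness, but with feature values $g_j$ for all $j$. Its calls and its final predictor $h_0$ are independent of $(u,J)$. We show that the actual run coincides with it with probability $1-o(1)$.

By (F7) and Markov's inequality, with probability $1-o(1)$,
\[
\sup_{|w|_2=1,\ z>0}\Big|\frac1d\#\{j:|\ip{w}{g_j}|\ge z\}-\mathbb P(|N(0,1)|\ge z)\Big|\le\frac n{\sqrt d}\le d^{-11/24}.
\]
This has two consequences, valid for every unit vector $w$. Some $j$ satisfies $|\ip{w}{g_j}|\ge\sqrt{\frac12\log d}$, because the corresponding normal tail is $d^{-1/4-o(1)}$. Also, at most a fraction $3d^{-1/8}$ of the indices satisfy $|\ip{w}{g_j}|\ge\frac12\sqrt{\log d}$.

The set $J$ is independent of the reference run. Hence, except with further probability at most $3kn^cd^{-1/8}\le3/n$, no submitted index lies in $J$, and $|\ip{w}{g_j}|<\frac12\sqrt{\log d}$ for all $j\in J$ and all submitted $w$.

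The vector $u$ is also independent of that run. We have $\|\bar Y\|_\infty\le3\sqrt n$ with probability $1-o(1)$, and $\mathbb P(|u_1|>z)\le2\exp(-mz^2/2)$. So with probability $1-o(1)$, every submitted $w$ satisfies
\[
\alpha|\ip{w}{\bar Yu}|\le3\alpha\sqrt n\,\frac{\log n}{\sqrt m}=3 .
\]
For large $n$ we have $3+\frac12\sqrt{\log d}<\sqrt{\frac12\log d}$. No feature of $J$ is then a maximizer in either run. By induction on the calls, the two runs coincide.

\emph{Conclusion.} The law of $x$ under $\rho_{u,J}$ does not depend on $u$, and changing $u$ into $-u$ changes the sign of $h^*$. One of $\|h_0-h^*\|_\rho$ and $\|h_0+h^*\|_\rho$ is at least $\|h^*\|_\rho$. So the excess risk is at least $e_n$ with probability $\frac12-o(1)$. Its expectation is therefore at least $e_n/3$ for some $(u,J)$.
\end{proof}

\subsection{Auxiliary Results}\label{a:aux}

\begin{itemize}
\item[(F1)] \emph{Decoupling} \citep[Section 3.1]{delapena}. Let $(X_i)$ be independent and $(\tilde X_i)$ an independent copy. If $g$ is integrable with values in a separable Banach space, then $\E\|\sum_{i\ne i'}g(X_i,X_{i'})\|\le C\,\E\|\sum_{i\ne i'}g(X_i,\tilde X_{i'})\|$.

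\item[(F2)] \emph{Hypercontractivity} \citep[Section 3.2]{delapena}. A Hilbert-valued Rademacher chaos $U$, homogeneous of degree $r\in\{1,2\}$, satisfies $\|U\|_{L^q}\le(q-1)^{r/2}\|U\|_{L^2}$ for $q\ge2$. Taking $q=2+\log N$ gives, for $N\ge2$ such variables, $\E\max_a\|U_a\|^2\le C\log^r(N)\max_a\E\|U_a\|^2$.

\item[(F3)] \emph{Smooth losses} \citep[Theorem 1, for the square loss]{srebro}. Suppose a class of functions bounded by one has Rademacher average at most $\mathfrak R$ on every $n$ points. Then with probability at least $1-\delta$, all its members satisfy $\|f\|_\rho^2\le2\|f\|_n^2+C(\mathfrak R^2\log^3n+\log(1/\delta)/n)$.

\item[(F4)] \emph{Sup-norm covers} \citep{alon}. Let $0<\gamma\le1$. A subset of $[-1,1]^n$ with fat-shattering dimension $D$ at margin $\gamma/C$ has a $\gamma$-net in the sup norm of log-cardinality at most $C(1+D)\log^2(2n/\gamma)$.

\item[(F5)] \emph{Talagrand's convex concentration} \citep[Chapter 5]{vershynin}. If $F$ is convex and $K$-Lipschitz on $\R^n$, then $\mathbb P(F(\sigma)>\E F(\sigma)+z)\le2\exp(-z^2/(CK^2))$ for $z>0$.

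\item[(F6)] \emph{Rudelson's inequality} \citep[see][]{oliveira}. For $n\ge3$ i.i.d.\ vectors of norm at most $2$ in a Hilbert space, $\E\|\sum_iv_i\otimes v_i\|_\infty\le2n\|\E[v_1\otimes v_1]\|_\infty+C\log n$.

\item[(F7)] \emph{Uniform law of large numbers} \citep[Chapter 8]{vershynin}. For $d$ i.i.d.\ points in $\R^N$, the expected largest difference between the empirical and true probabilities of a halfspace is at most $C\sqrt{N/d}$.
\end{itemize}

\end{document}
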